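# Averaging Can Undo Saddle-Point Escape: A Sharp Threshold in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging (FedAvg) is known to escape strict saddle-points when agents travel only a short distance between aggregations. We determine how far this guarantee extends. For identical agents with local step-size $\eta$, the critical number of local updates is asymptotically $\log(1/\eta)/(2\eta\lambda)$, where $-\lambda$ bounds the curvature near stationary points from below. Below this threshold, FedAvg finds a second-order stationary point in polynomial time. Above it, FedAvg can remain near a strict saddle-point for a number of rounds exponential in the dimension, although every agent reaches a global minimizer, up to any fixed accuracy, in every round. The example needs only two identical agents, isotropic Gaussian noise, and a risk whose local minima are all global. We also find the sharp threshold for heterogeneous agents.

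## 1. Introduction

Consider $K$ agents that cooperate to minimize

$$J(w)\triangleq\frac1K\sum_{k=1}^K J_k(w),\qquad w\in\mathbb R^M. \tag{1}$$

Since $J$ may be non-convex, the target is an $(\epsilon,\tau)$-second-order stationary point:

$$\|\nabla J(w)\|\le\epsilon,\qquad \lambda_{\min}(\nabla^2J(w))\ge-\tau. \tag{2}$$

In each round of FedAvg [2], $L$ agents take $E$ stochastic gradient steps of size $\eta=\mu/E$, and a server averages the results. Vlaski, Rizk and Sayed [1] give a second-order guarantee for this scheme with any $E$. They treat the bias from local updates as a perturbation of order $\mu$, and their bound is informative only when $\mu=\eta E$ is small. An escape then takes many rounds.

When the agents are similar, one might expect this restriction to be unnecessary. A single agent escapes saddle-points without communicating, so longer rounds would seem to help. We show that the restriction can be relaxed up to

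$$\mu^\star=\frac1\lambda\log\frac{1}{G+\sqrt\eta}, \tag{3}$$

and no further. Here $G$ is the gradient disagreement between agents, taken to be zero or a positive power of $\eta$. For every fixed $c\in(0,1)$ and small $\eta$, we prove the following.

- **Above the threshold, identical agents.** If $\mu\ge(1+c)\mu^\star$, escape can take $e^{\Omega(M)}$ rounds. As $\eta\to0$, the lower bound becomes $e^{\Omega(ML)}$, so greater participation makes matters worse (Theorem 1).
- **Above the threshold, heterogeneous agents.** Escape can take time exponential in a power of $1/\eta$, already in two dimensions (Theorem 2).
- **Below the threshold.** If $\mu\le(1-c)\mu^\star$, FedAvg reaches (2) in polynomial time (Theorem 3).

### 1.1. Related Works

Gradient noise lets centralized recursions escape strict saddle-points in polynomial time [3, 4], whereas noiseless gradient descent can need exponential time [5]. Our exponential lower bound holds in the presence of isotropic noise. Among federated second-order guarantees after [1], the method of [6] uses variance reduction and lets one worker perform the local steps, while [7] aggregates compressed gradients. Neither averages long, independent trajectories.

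First-order analyses of FedAvg keep $\mu$ below a constant determined by the smoothness [8] or the weak convexity [9] of the risks. With dissimilar risks, a constant $\mu$ can already prevent convergence [10]. The lower bounds for identical agents in [11, 12] concern polynomial rates on convex problems.

The closest precedent for our example is [13], which shows experimentally that infrequent averaging performs poorly on a double well, and asks how often one should average. The concern that an average may stay at a saddle-point which the local models have left also appears, without an example, in comments in the arXiv source of [6]. To our knowledge, neither an exponential trapping time nor the threshold (3) has been established before.

The logarithmic time scale for leaving a saddle-point is classical [14]. The proof of Theorem 3 adapts the coupling and "improve or localize" arguments of [4].

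## 2. Algorithm Formulation

### 2.1. The Federated Averaging Scheme

We study the recursion of [1] with equal weights and a common $E$. In round $i$, the server draws a uniformly random set $\mathcal N_i$ of $L$ agents. Each starts from $w_{k,0}=w_{i-1}$, and

$$w_{k,e}=w_{k,e-1}-\eta\nabla J_k(w_{k,e-1})-\eta\, s_{k,e}(w_{k,e-1}),\qquad e=1,\dots,E, \tag{4}$$

$$w_i=\frac1L\sum_{k\in\mathcal N_i}w_{k,E}. \tag{5}$$

Throughout, $\mu=\eta E$ and $\ell\triangleq\log(1/\eta)$.

**Assumption 1 (Gradient noise).** Each noise function $s=s_{k,e}$ is generated by a fresh independent sample. For all $w,w'$,

$$\mathbb E\,s(w)=0,\quad \mathbb E\|s(w)\|^4\le\sigma^4,\quad \mathbb E\,s(w)s(w)^{\mathsf T}\succeq\sigma_0^2I,\quad \mathbb E\|s(w)-s(w')\|^2\le\hat\delta^2\|w-w'\|^2 .$$

We write $\chi\triangleq\sigma^2/\sigma_0^2\ge1$.

**Assumption 2 (Smoothness).** Each $J_k$ has a $\delta$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, with $\rho>0$. Moreover, $\|\nabla J_k-\nabla J_l\|\le G$ everywhere, and $J^o\triangleq\inf J>-\infty$.

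**Assumption 3 (Curvature near stationary points).** For some $\lambda,g>0$, the bound $\|\nabla J(w)\|\le g$ implies $\nabla^2J(w)\succeq-\lambda I$.

For independent samples, the conditions of [1] imply Assumptions 1 and 2. Assumption 3 always holds with $\lambda=\delta$, and serves only to identify the constant in (3).

### 2.2. A Twisted Double Well

In an ordinary double well, the average of several minimizers typically has a component along the unstable direction. All agents follow this component in the next round, and their disagreement ends. We prevent this by placing the minimizers in the subspace spanned by the *stable* directions of the saddle-point.

**Example 1 (Twisted double well).** Fix $c\in(0,1)$ and let $b=1600/c$. Choose smooth functions $V,W,\theta$ on $[0,\infty)$ such that:

- $V(t)=-t^2/2$ on $[0,0.9]$, $V'<0$ on $(0,1)$, and $V'>0$ on $(1,\infty)$;
- $W(t)=bt^2/2$ on $[0,1]$, and $W'>0$ on $(0,\infty)$;
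- $V'=W'=1$ on $[2,\infty)$;
- $\theta=0$ on $[0,0.9]$, and $\theta=\pi/2$ on $[0.95,\infty)$.

Let $M=2m$ and $w=(x,y)\in\mathbb R^m\times\mathbb R^m$. With $\theta=\theta(\|w\|)$, define

$$p=x\cos\theta+y\sin\theta,\qquad q=y\cos\theta-x\sin\theta,\qquad J(w)=V(\|p\|)+W(\|q\|). \tag{6}$$

The gradient noise is additive, with distribution $\mathcal N(0,I_M/m)$. ∎

## 3. Performance Analysis

### 3.1. Behavior of a Single Agent

**Lemma 1 (Landscape).** *The stationary points of (6) are the origin and the sphere of global minimizers $\mathcal S=\{(0,y):\|y\|=1\}$. We have $J^o<-0.405$ and*

$$J(w)=-\tfrac12\|x\|^2+\tfrac b2\|y\|^2\quad\text{if }\|w\|\le0.9, \tag{7}$$

$$J(w)=V(\|y\|)+\tfrac b2\|x\|^2\quad\text{if }\operatorname{dist}(w,\mathcal S)\le0.05. \tag{8}$$

*The gradient is bounded by a constant $U$, and Assumptions 2 and 3 hold for $J_k=J$ with $\lambda=1$. The constants $U,\delta,\rho,g$ do not depend on $m$.*

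*Proof.* Appendix A. ∎

The noise has constant covariance and fourth moment at most $8$. Hence the example satisfies all assumptions of [1], and $\chi\le2M$.

Call a sequence $(a_t)$ **$h$-small** if every sum of at most $\lceil1/\eta\rceil$ consecutive terms has norm at most $h$.

**Lemma 2 (Descent).** *For every $d>0$ there are $h_0,C_0>0$, independent of $m$, with the following property. Let $\eta\le1/\delta$ and $w_{t+1}=w_t-\eta\nabla J(w_t)+a_t$, where $J$ is given by (6) and $(a_t)$ is $h_0$-small. If $J(w_{t_0})\le-1/10$, then $J(w_t)\le-1/20$ for $t\ge t_0$, and $\operatorname{dist}(w_t,\mathcal S)\le d$ for $t\ge t_0+C_0/\eta$.*

*Proof.* Appendix A. ∎

### 3.2. Exponential Lower Bounds

**Theorem 1 (Identical agents).** *Let every agent use the risk and noise of Example 1. Fix $r\in(0,4/5]$ and $d\in(0,1/100]$. There is $\eta_0>0$, independent of $M,K,L$, such that the following holds. Suppose that $\eta\le\eta_0$, $L\ge5/(4r^2)$,*

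$$(1+c)\frac{\log(1/\eta)}{2\eta}\le E\le e^{M/\sqrt\eta}, \tag{9}$$

*and that $w_0$ lies in*

$$\mathcal T\triangleq\{(x,y):\|x\|\le r\sqrt\eta/32,\ \|y\|\le r\}.$$

*Then, for every $N$, with probability at least*

$$1-N\left(2e^{-r^2ML/1000}+L\,\eta^{cM/30}\right), \tag{10}$$

*in each round $i\le N$ every participating agent returns a model within distance $d$ of $\mathcal S$, and yet $w_i\in\mathcal T$.*

*Proof.* Appendix B. ∎

By (7), every $w\in\mathcal T$ satisfies

$$\lambda_{\min}(\nabla^2J(w))=-1,\qquad J(w)-J^o\ge0.4 .$$

For $L=2$, $r=4/5$ and a small constant $\eta$, the server therefore fails (2) for every $\tau<1$ during $e^{M/1000}$ rounds, with probability $1-e^{-\Omega(M)}$. Either agent alone would have finished in one round. For large $L$ we may take $r$ small, so that the server model is also nearly first-order stationary.

Three remarks describe the reach of the theorem.

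1. **The exponent $ML$ has the right order for fixed $r$.** The $d$-neighborhood of $\mathcal S$ is covered by $e^{O(M)}$ balls of radius $1/100$. From any point of $\mathcal T$, the returned models are i.i.d. and lie in this neighborhood with probability at least $1/2$. With probability $e^{-O(ML)}$ they all fall in one ball, and their average leaves $\mathcal T$.
2. **Damping the server update does not help.** The proof treats one round from an arbitrary point of the convex set $\mathcal T$. It still applies if $w_i$ is any convex combination of $w_{i-1}$ and the average (5).
3. **The range (9) includes scalings used in practice.** For small $\eta$, it contains the scaling $E\propto\eta^{-2}$ proposed in [15].

Heterogeneity separates the agents sooner, and lowers the threshold.

**Theorem 2 (Heterogeneous agents).** *Fix $\beta\in(0,1/2)$ and $d\in(0,1/100]$. Let $G=\eta^\beta$ and $\kappa=(1-2\beta)/4$. In Example 1, take $m=1$, $K=L=2$, $w_0=0$, and local risks $J_\pm(w)=J(w)\mp Gx/2$. If $\eta$ is sufficiently small and*

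$$\mu\ge(1+c)\,\beta\log(1/\eta),$$

*then, with probability at least $1-\exp(-\eta^{-\kappa})$, we have $\|w_i\|\le2d$ for all $i$ with $iE\le\exp(\eta^{-\kappa})$.*

*Proof.* Appendix C. ∎

### 3.3. Matching Second-Order Guarantees

Close to the threshold, the bias from local updates can far exceed the noise scale $\sqrt\eta$. The escape argument therefore cannot discard it as a lower-order term. Instead, we compare two runs of the algorithm, in whose difference the bias largely cancels.

**Theorem 3.** *Let Assumptions 1–3 hold and let $J(w_0)-J^o\le\Delta$. Fix $c\in(0,1)$, $\beta\in(0,1/2]$ and $\epsilon,\tau>0$. There are $\eta_0,C>0$, depending only on $c,\beta,\epsilon,\tau,\Delta,\delta,\hat\delta,\rho,\sigma,\lambda,g$, such that the following holds. Suppose that*

$$\eta\le\min\{\eta_0,(L\chi)^{-18/(c\beta)}\},\qquad G\le\eta^\beta,\qquad \mu\le(1-c)\frac{\beta\log(1/\eta)}{\lambda}. \tag{11}$$

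*Then, with probability at least $1-\eta^{c\beta/3}$, some $w_i$ with*

$$i\le C\,\frac{\chi^3\log^4(1/\eta)}{\mu} \tag{12}$$

*satisfies (2).*

*Proof.* Appendix D. ∎

Identical agents correspond to $\beta=1/2$. Since $\lambda=1$ in Example 1, Theorems 1 and 2 show that, for every $\beta$, the factor $1-c$ in (11) cannot be replaced by any constant greater than one.

The transition occurs on a single instance. Take Example 1 with two identical agents, $w_0=0$, $\eta=(4M)^{-36/c}$, fixed $\epsilon>0$ and fixed $\tau\in(0,1)$. With probability tending to one as $M\to\infty$:

| Local updates $E$ | Rounds until (2) holds |
|---|---|
| $\lfloor(1-c)\log(1/\eta)/(2\eta)\rfloor$ | $O(M^3\log^3M)$ |
| $\lceil(1+c)\log(1/\eta)/(2\eta)\rceil$ | more than $e^{M/1000}$ |

## 4. Conclusion

Second-order guarantees for FedAvg persist as long as a round is shorter than the time an agent needs to leave the most unstable saddle-point on its own. Beyond that time, averaging can restore the symmetry that the noise has broken, round after round. The threshold is a worst-case statement: the example depends on the margin $c$ and is initialized near its saddle-point. We have not optimized the polynomial factors in (11) and (12), or treated unequal weights and numbers of local updates.

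## References

[1] S. Vlaski, E. Rizk, A. H. Sayed, "Second-order guarantees in federated learning," arXiv:2012.01474, 2020.

[2] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] R. Ge, F. Huang, C. Jin, Y. Yuan, "Escaping from saddle points: online stochastic gradient for tensor decomposition," *COLT*, 2015.

[4] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, M. I. Jordan, "On nonconvex optimization for machine learning: gradients, stochasticity, and saddle points," *J. ACM*, 2021.

[5] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, A. Singh, "Gradient descent can take exponential time to escape saddle points," *NeurIPS*, 2017.

[6] T. Murata, T. Suzuki, "Escaping saddle points with bias-variance reduced local perturbed SGD for communication efficient nonconvex distributed learning," *NeurIPS*, 2022, arXiv:2202.06083.

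[7] S. Chen, Z. Li, Y. Chi, "Escaping saddle points in heterogeneous federated learning via distributed SGD with communication compression," arXiv:2310.19059, 2023.

[8] H. Yu, S. Yang, S. Zhu, "Parallel restarted SGD with faster convergence and less communication," *AAAI*, 2019.

[9] R. Luo, S. U. Stich, S. Horváth, M. Takáč, "Revisiting LocalSGD and SCAFFOLD: improved rates and missing analysis," *AISTATS*, 2025.

[10] T. Qin, S. R. Etesami, C. A. Uribe, "Faster convergence of local SGD for over-parameterized models," arXiv:2201.12719, 2022.

[11] B. Woodworth et al., "Is local SGD better than minibatch SGD?" *ICML*, 2020.

[12] M. Glasgow, H. Yuan, T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[13] J. Zhang, C. De Sa, I. Mitliagkas, C. Ré, "Parallel SGD: when does averaging help?" arXiv:1606.07365, 2016.

[14] Y. Kifer, "The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point," *Israel J. Math.*, 1981.

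[15] X. Gu, K. Lyu, S. Arora, J. Zhang, L. Huang, "A quadratic synchronization rule for distributed deep learning," *ICLR*, 2024.

[16] D. Hsu, S. M. Kakade, T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, 2012.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The map $w\mapsto(p,q)$ preserves the norm. It is a diffeomorphism, whose inverse is the rotation by the opposite angle. The function $V(\|p\|)+W(\|q\|)$ is smooth, and is stationary exactly when $q=0$ and $\|p\|\in\{0,1\}$.

We have $(p,q)=(x,y)$ for $\|w\|\le0.9$, and $(p,q)=(y,-x)$ for $\|w\|\ge0.95$. This gives the stationary points, (7) and (8). Also $J^o=V(1)<V(0.9)=-0.405$.

The risk is invariant under $(x,y)\mapsto(Ox,Oy)$ for orthogonal $O$, and both blocks of $\nabla J(w)$ lie in $\operatorname{span}\{x,y\}$. Any point together with any direction can thus be rotated or embedded into $\mathbb R^4\times\mathbb R^4$. This preserves $J$, $\|\nabla J\|$, the distance to $\mathcal S$, and all derivatives along that direction. It therefore suffices to obtain the constants for $m=4$.

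Outside a compact set, $J=V(\|y\|)+W(\|x\|)$. Hence the first three derivatives of $J$ are bounded, $J$ is coercive, and $\|\nabla J\|\ge1$ for $\|w\|\ge3$. The Hessian is at least $-I$ near the origin by (7), and near the minimizers by continuity. Outside these neighborhoods, $\|\nabla J\|$ has a positive lower bound by compactness. This proves Assumption 3 with $\lambda=1$. ∎

**Proof of Lemma 2.** By the same reduction and compactness, there are $u\in(0,1/20]$ and $g_0>0$, independent of $m$, such that

$$J(w)\le J^o+3u\ \Rightarrow\ \operatorname{dist}(w,\mathcal S)\le d,\qquad J^o+u\le J(w)\le-\tfrac1{20}\ \Rightarrow\ \|\nabla J(w)\|\ge g_0 .$$

Split the steps after $t_0$ into windows of length $n=\lceil1/\eta\rceil$. Within a window, compare $w_t$ with exact gradient descent from the same starting point. By the discrete Gronwall inequality, they differ by at most $e^{2\delta}h_0$. Choose $h_0$ so that $Ue^{2\delta}h_0\le\min\{u,g_0^2/4\}$.

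An exact step lowers $J$ by at least $\eta\|\nabla J\|^2/2$. So, if a window starts at $t$ with $J(w_t)\le-1/10$, then $J\le J(w_t)+u$ throughout the window, and

$$J(w_{t+n})\le\max\{J(w_t)-g_0^2/4,\ J^o+2u\}\le-\tfrac1{10}.$$

By induction, $J\le-1/20$ at all times after $t_0$. After $\lceil4|J^o|/g_0^2\rceil$ windows, $J\le J^o+3u$ at all times. ∎

## Appendix B. Proof of Theorem 1

It suffices to bound the failure probability of one round, started at an arbitrary $w^\circ=(x^\circ,y^\circ)\in\mathcal T$, by the bracket in (10). Write $w_t=(x_t,y_t)$, $0\le t\le E$, for the local iterates of one agent, and $a_t=(a^x_t,a^y_t)=-\eta s_t$ for its noise increments. All estimates hold for sufficiently small $\eta$, uniformly in $m$ and $L$.

**Preliminary bounds.** If $(a_t)$ is $h$-small and $0\le\gamma\le1/(1+\eta)$, then

$$\Big\|\sum_{j=0}^{j_0}\gamma^ja_{t\pm j}\Big\|\le2h. \tag{13}$$

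Indeed, summation by parts bounds the contribution of each window of length $\lceil1/\eta\rceil$ by $h$ times its largest weight. These weights at least halve from one window to the next.

Each sum in the definition of $h$-smallness is Gaussian with covariance at most $(2\eta/m)I$. A chi-square variable $X$ with $2m$ degrees of freedom has $\mathbb Ee^{X/4}=2^m$. A union bound gives

$$\Pr\{(a_t)_{t<E}\text{ is not }h\text{-small}\}\le\frac{2E}{\eta}\,2^m\exp\Big(-\frac{mh^2}{8\eta}\Big). \tag{14}$$

Take $h=\eta^{1/8}$, and let $\mathcal A$ be the event that the noise is $h$-small. By (9) and (14), $\Pr(\mathcal A^c)\le\eta^m$.

We also use a standard tail bound (cf. [16]). If $Z\in\mathbb R^m$ satisfies $\mathbb Ee^{\langle z,Z\rangle}\le e^{\varsigma\|z\|^2/(2m)}$ for all $z$, then

$$\Pr\{\|Z\|^2>u\varsigma\}\le e^{-m(u-1-\log u)/2}\le e^{-mu/116},\qquad u\ge1.22. \tag{15}$$

To see this, average over Gaussian $z$ to obtain $\mathbb Ee^{\alpha m\|Z\|^2/(2\varsigma)}\le(1-\alpha)^{-m/2}$, and apply Markov's inequality with $\alpha=1-1/u$. The second inequality holds because $(u-1-\log u)/u$ is increasing and exceeds $1/58$ at $u=1.22$.

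**Step 1: The linear phase.** In the region (7), the agent follows

$$\tilde x_{t+1}=(1+\eta)\tilde x_t+a_t^x,\qquad\tilde y_{t+1}=(1-b\eta)\tilde y_t+a_t^y. \tag{16}$$

Define this recursion for all $t$, starting at $w^\circ$. Then $\tilde x_t$ is Gaussian, with mean $(1+\eta)^tx^\circ$ and covariance $(v_t/m)I$, where

$$v_t=\eta\,\frac{(1+\eta)^{2t}-1}{2+\eta}.$$

On $\mathcal A$, (13) gives

$$\|\tilde x_t\|\le(1+\eta)^t(\|x^\circ\|+2h),\qquad \|\tilde y_t\|\le\|y^\circ\|+2h.$$

Let $t_*=\lceil\ell/(16\eta)\rceil$. For $t\le t_*$, we obtain $\|\tilde x_t\|\le6\eta^{1/16}$, so the iterates have norm less than $0.9$.

Define the *modified agent* to follow (16) until $t_*$ and (4) afterwards. It coincides with the true agent on $\mathcal A$. Let $P_{w^\circ}$ denote the law of $L$ independent modified agents started at $w^\circ$.

**Step 2: One agent started at the origin.** Let $w^\circ=0$ and $t_1=\lceil(1+c/2)\ell/(2\eta)\rceil$. Then $v_{t_1}\ge\eta^{-c/3}$. A chi-square variable with $m$ degrees of freedom is at most $mu$ with probability at most $(eu)^{m/2}$. Hence

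$$P_0\{\|\tilde x_{t_1}\|<1/2\}\le\eta^{cm/6}.$$

Suppose that this event fails and that $\mathcal A$ holds. Let $t_0\le t_1$ be the first time at which $\|\tilde x_t\|\ge1/2$. Up to $t_0$, we have $\|\tilde x_t\|\le(1+\eta)/2+h$ and $\|\tilde y_t\|\le2h$. The agent therefore follows (16) until $t_0$, and

$$J(w_{t_0})\le-\tfrac18+2bh^2\le-\tfrac1{10}.$$

By Lemma 2, it stays within distance $d$ of $\mathcal S$ from $t_2=t_1+\lceil C_0/\eta\rceil$ on. There, (8) gives

$$x_E=(1-b\eta)^{E-t_2}x_{t_2}+\zeta,\qquad\zeta\triangleq\sum_{t=t_2}^{E-1}(1-b\eta)^{E-1-t}a_t^x .$$

By (9), $\eta(E-t_2)\ge c\ell/5$, so the first term has norm at most $\eta$. We have shown that the event

$$\mathcal G\triangleq\{\operatorname{dist}(w_E,\mathcal S)\le d,\ \|x_E-\zeta\|\le\eta\}$$

satisfies

$$P_0(\mathcal G^c)\le2\eta^{cm/6}. \tag{17}$$

**Step 3: The average of agents started at the origin.** Under $P_0$, the distribution of $y_E$ is orthogonally invariant. So is that of $Y=y_E\mathbf 1\{\|y_E\|\le1.01\}$.

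A uniform unit vector $\xi\in\mathbb R^m$ satisfies $\mathbb Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/(2m)}$, because the even moments of $\langle z,\xi\rangle$ are at most those of $\mathcal N(0,\|z\|^2/m)$. Thus (15) applies to the average $\bar Y$ over the agents, with $\varsigma=1.01^2/L$ and $u=r^2L/1.01^2\ge1.22$:

$$P_0\{\|\bar Y\|>r\}\le e^{-r^2mL/120}.$$

Since $t_2$ is deterministic, $\zeta$ is a centered Gaussian vector with covariance at most $\eta I/(bm)$. Applying (15) with $\varsigma=\eta/(bL)$, and using $b\ge1600$,

$$P_0\{\|\bar\zeta\|>r\sqrt\eta/40\}\le e^{-r^2mL/120}.$$

Let $\mathcal B$ be the event that all agents satisfy $\mathcal G$ but their average lies outside $\mathcal T$. On $\mathcal G$ we have $Y=y_E$. Moreover, $r\sqrt\eta/40+\eta\le r\sqrt\eta/32$. Hence

$$P_0(\mathcal B)\le2e^{-r^2mL/120}. \tag{18}$$

**Step 4: Changing the starting point.** The events $\mathcal G$ and $\mathcal B$ depend only on the states at time $t_*$ and on the later noise. Under $P_{w^\circ}$ and $P_0$, an agent's states at $t_*$ are Gaussian with the same covariance. The $y$-block of this covariance is at least $\eta^2I/m$, and $(1-b\eta)^{t_*}\le\eta^{100}$. The squared Mahalanobis distance between the two means is therefore

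$$\Lambda\le\frac{m(1+\eta)^{2t_*}\|x^\circ\|^2}{v_{t_*}}+m\eta\le\frac{3mr^2}{1024}+m\eta\le\frac{mr^2}{256}.$$

The likelihood ratio for $j$ agents has second moment $e^{j\Lambda}$ under $P_0$. By the Cauchy–Schwarz inequality, (17) and (18) yield

$$P_{w^\circ}(\mathcal G^c)\le e^{m/512}\sqrt2\,\eta^{cm/12},\qquad P_{w^\circ}(\mathcal B)\le e^{r^2mL/512}\sqrt2\,e^{-r^2mL/240}\le2e^{-r^2mL/500}.$$

A round of the true algorithm thus fails with probability at most

$$P_{w^\circ}(\mathcal B)+L\big(P_{w^\circ}(\mathcal G^c)+\eta^m\big)\le2e^{-r^2mL/500}+L\eta^{cm/15}.$$

Substituting $M=2m$ and summing over the first failing round gives (10). ∎

## Appendix C. Proof of Theorem 2

Let $h=\eta^{1/2-\kappa}=G\eta^\kappa$. By (14), with probability at least $1-\exp(-\eta^{-\kappa})$, the noise increments of both agents are $h$-small during the first $\exp(\eta^{-\kappa})$ steps. On this event, we show that a round maps

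$$\mathcal T'=\{|x|\le G/8,\ |y|\le d\}$$

into itself. This proves the theorem, since $G\le d$ for small $\eta$.

Start agent $\pm$ at $(x^\circ,y^\circ)\in\mathcal T'$. While (7) applies, the quantity $x_t\pm G/2$ obeys the first recursion in (16). By (13) and $2h\le G/8$,

$$\tfrac G4(1+\eta)^t\le\pm x_t+\tfrac G2\le G(1+\eta)^t,\qquad|y_t|\le(1-b\eta)^td+2h .$$

So $\pm x_t$ first reaches $1/2$ at a time $t_0$ with $\eta t_0=\beta\ell+O(1)$, before the agent leaves the region (7). At that time $y_{t_0}=o(1)$, and hence $J(w_{t_0})\le-1/10$.

The agent performs gradient descent on $J$ with an $(h+G)$-small perturbation, so Lemma 2 applies. From $t_0$ on, $J\le-1/20$, which forces $|p|\ge0.3$. The steps have length $o(1)$ and $p$ is Lipschitz in $w$, so $p$ keeps its sign. From $t_2=t_0+\lceil C_0/\eta\rceil$ on, the agent is therefore within distance $d$ of $(0,\pm1)$.

Finally, $\eta(E-t_2)\ge c\beta\ell/2$. By (8) and (13),

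$$\Big|x_E\mp\frac{G}{2b}\Big|\le e^{-b\eta(E-t_2)}+2h=o(G).$$

The terms $\pm G/(2b)$ and $\pm1$ cancel in the average, which therefore lies in $\mathcal T'$. ∎

## Appendix D. Proof of Theorem 3

In this appendix, let $\kappa=c\beta/3$, so that $L\chi\le\eta^{-\kappa/6}$. Group the rounds into *blocks* of $B=\lceil4\ell/(\tau\mu)\rceil$ rounds. A block has $n=BE$ local steps and duration $T=\eta n$, where $4\ell/\tau\le T=O(\ell)$. Define

$$R=\frac1{32\rho T\sqrt\chi},\qquad Q=\frac{16(\Delta+1)T}{R^2},\qquad\alpha=\frac1{50\chi^2}.$$

We run $\lceil2Q/\alpha\rceil$ blocks. Their total duration is $T_{\rm tot}=O(\chi^3\ell^4)$, which corresponds to the number of rounds in (12).

In each round, label the participating agents $1,\dots,L$. Number the local steps consecutively across rounds. Let $w_{k,t}$ be the model with label $k$ before step $t$, taken after averaging if $t$ begins a round, and let $s_{k,t}$ be its noise. Bars denote averages over $k$.

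**Step 1: The agents stay together.** Let $A_{k,t}$ be the sum of $\eta s_{k,j}$ over the steps $j<t$ of the current round, and let $S_t=\eta\sum_{j<t}\bar s_j$. Let $\mathcal E$ be the event that all these vectors have norm at most $h=\eta^{\beta-\kappa}\le\eta^{2\kappa}$. Doob's maximal inequality, summed over agents and rounds, gives

$$\Pr(\mathcal E^c)\le\frac{(L+1)\sigma^2\eta T_{\rm tot}}{h^2}=O(\ell^4\eta^{3\kappa/2})\le\frac{\eta^\kappa}2 .$$

Set $z_t=\bar w_t+S_t$. We claim that, on $\mathcal E$,

$$\|w_{k,t}-z_t\|\le\eta^\kappa\quad\text{for all }k,t. \tag{19}$$

Suppose that (19) holds before time $t$. For $j<t$,

$$z_{j+1}=z_j-\eta\nabla J(z_j)-\eta f_j,\qquad\|f_j\|\le G+\delta\eta^\kappa\le(1+\delta)\eta^\kappa. \tag{20}$$

Since $\eta\delta\le1/2$, smoothness implies

$$J(z_{j+1})\le J(z_j)-\frac\eta2\|\nabla J(z_j)\|^2-\frac{\|z_{j+1}-z_j\|^2}{4\eta}+\frac\eta2\|f_j\|^2 .$$

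Summing, and using $T_{\rm tot}\eta^{2\kappa}=o(1)$, we obtain

$$\frac\eta2\sum_{j<t}\|\nabla J(z_j)\|^2+\frac1{4\eta}\sum_{j<t}\|z_{j+1}-z_j\|^2\le\Delta+1. \tag{21}$$

Thus $\|\nabla J(z_j)\|>g/2$ for at most $8(\Delta+1)/(\eta g^2)$ indices $j<t$. At every other index, Assumption 3 shows that $w\mapsto w-\eta\nabla J(w)$ is $(1+\eta\lambda)$-Lipschitz on the ball of radius $2\eta^\kappa$ around $z_j$. This map is always $(1+\eta\delta)$-Lipschitz.

The points $u_{k,j}=w_{k,j}+A_{k,j}$ lie in these balls and coincide at the start of a round. Within a round, they follow gradient descent on $J$ with an error of at most $\eta(G+\delta h)$ per step. Consequently,

$$\|u_{k,t}-u_{l,t}\|\le2\mu(G+\delta h)\,e^{\lambda\mu+8\delta(\Delta+1)/g^2}=O\big(\ell\,\eta^{\beta-\kappa-(1-c)\beta}\big)=O(\ell\eta^{2\kappa}).$$

This is where the threshold in (11) enters. It follows that $\|w_{k,t}-z_t\|\le O(\ell\eta^{2\kappa})+3h\le\eta^\kappa$. By induction, (19)–(21) hold throughout.

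**Step 2: Few blocks are active.** Call a block that starts at $w$ *active* if $\|\nabla J(w)\|>\epsilon$, or if some $w_{k,t}$ in the block, including its endpoint, is farther than $R$ from $w$.

On $\mathcal E$, the sequence $z_t$ moves at least $R/2$ from its initial value during an active block. In the second case, this follows from (19) and $\eta^\kappa=o(R)$. In the first case, if it did not, (20) would give a total displacement of at least

$$T\big(\epsilon-\delta R-(1+\delta)\eta^\kappa\big)>R,$$

a contradiction. By the Cauchy–Schwarz inequality, an active block therefore contributes at least $R^2/(16T)$ to the left side of (21). Hence at most $Q$ blocks are active on $\mathcal E$.

**Step 3: Negative curvature makes a block active with probability at least $\alpha$.** This step does not condition on $\mathcal E$. Condition on the past, and suppose that a block starts at $w$, where $H=\nabla^2J(w)$ has $\lambda_{\min}(H)<-\tau$. Let $v$ be a corresponding unit eigenvector, and let

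$$\gamma=1-\eta\lambda_{\min}(H)=\|I-\eta H\|>1+\eta\tau.$$

Reset the time to zero and run two copies of the block. They share the selected agents and all samples, except that the first sample of agent 1 is drawn independently in each. The first step creates a difference $\eta\xi$ at that agent, where

$$\mathbb E\langle v,\xi\rangle^2\ge2\sigma_0^2,\qquad\mathbb E\|\xi\|^2\le2\sigma^2,\qquad\mathbb E\|\xi\|^4\le16\sigma^4 .$$

The variable $X=\langle v,\xi\rangle^2-\sigma_0^2/2-\|\xi\|^2/(4\chi)$ satisfies $\mathbb EX\ge\sigma_0^2$ and $X\le\|\xi\|^2$. The Cauchy–Schwarz inequality gives $\Pr\{X>0\}\ge1/(16\chi^2)$. Condition on the selected agents and on a first step with $X>0$, so that

$$|\langle v,\xi\rangle|\ge\max\Big\{\frac{\sigma_0}2,\ \frac{\|\xi\|}{2\sqrt\chi}\Big\}. \tag{22}$$

The function $J_k-J$ has gradient bounded by $G$ and a $2\rho$-Lipschitz Hessian. A Taylor expansion of its gradient over a distance $\sqrt G$ gives $\|\nabla^2J_k-\nabla^2J\|\le(2+\rho)\sqrt G$. Put $\epsilon_1=\rho R+(2+\rho)\sqrt G$. By the choice of $R$ and by (11),

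$$\omega\triangleq\epsilon_1T+\hat\delta\sqrt{\eta T}\le\frac1{16\sqrt\chi}. \tag{23}$$

Let $D_{k,t}$ be the difference between the copies. Let $\vartheta$ be the first time at which an iterate of either copy is farther than $R$ from $w$. For $1\le t<\vartheta$, a local step maps

$$D_{k,t}\mapsto(I-\eta H)D_{k,t}+\eta f_{k,t}+\eta\nu_{k,t}.$$

Here $f_{k,t}$ is determined by the past, and $\|f_{k,t}\|\le\epsilon_1\|D_{k,t}\|$. The term $\nu_{k,t}$ has conditional mean zero and conditional second moment at most $\hat\delta^2\|D_{k,t}\|^2$. From $\vartheta$ on, redefine $D$ by continuing this recursion, including the averaging steps, with $f=\nu=0$.

Averaging does not increase $\Psi_t=\frac1L\sum_k(\mathbb E\|D_{k,t}\|^2)^{1/2}$. A local step multiplies it by at most

$$\big((\gamma+\eta\epsilon_1)^2+\eta^2\hat\delta^2\big)^{1/2}\le\gamma\, e^{\eta\epsilon_1+\eta^2\hat\delta^2/2}.$$

By (23), $\Psi_t\le2\gamma^{t-1}\eta\|\xi\|/L$ for $1\le t\le n$.

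Now let $\phi_t=\gamma^{1-t}\langle v,\bar D_t\rangle$, which averaging leaves unchanged. Then

$$\phi_1=\frac{\eta\langle v,\xi\rangle}L,\qquad\phi_{t+1}-\phi_t=\eta\gamma^{-t}\langle v,\bar f_t+\bar\nu_t\rangle .$$

Apply the triangle inequality to the $f$-terms, and orthogonality of martingale increments to the $\nu$-terms. With (22) and (23), this gives

$$\big(\mathbb E|\phi_n-\phi_1|^2\big)^{1/2}\le\frac{2\omega\eta\|\xi\|}L\le\frac{|\phi_1|}4 .$$

By Chebyshev's inequality, $|\phi_n|\ge|\phi_1|/2$ with probability at least $3/4$. Since $\gamma^{n-1}\ge e^{\tau T/2}/2\ge\eta^{-2}/2$, we then have

$$\|\bar D_n\|\ge\frac{\gamma^{n-1}\eta\sigma_0}{4L}\ge\frac{\sigma}{8\eta L\sqrt\chi}>2R,$$

which is impossible if $\vartheta>n$. Thus at least one copy leaves the ball with probability at least $3/(64\chi^2)$. The copies have the same law, so each does so with probability at least $3/(128\chi^2)\ge\alpha$.

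**Step 4: Counting blocks.** Call a block *successful* if it is active or starts at a point satisfying (2). By Step 3 and the definition of an active block, each block is successful with conditional probability at least $\alpha$, whatever the past. The number of successful blocks therefore dominates a binomial variable with mean at least $2Q$.

By the Chernoff bound, this number exceeds $Q$ except with probability at most $e^{-Q/4}\le\eta^\kappa/2$. On $\mathcal E$, at most $Q$ blocks are active. Hence, with probability at least $1-\eta^\kappa$, some block starts at a server model satisfying (2). ∎
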